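# A Short Proof of the inv-Markov Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets from different environments constrain causal structure jointly, even when each environment has its own causal graph. Theorem 4.6 of *Causal Discovery from Diverse Data* states that two tuples of graphs are inv-Markov equivalent exactly when their twin augmented MAGs are Markov equivalent. We give a short proof, valid for any number of domains and arbitrary latent confounding. Its main step extends a Bayesian network for one domain to all domains by replacing the shifted mechanisms with fair coins. We state explicitly two properties of mechanism-shift sets that the original proof also uses. Counterexamples show that neither follows from the original definition, and that the theorem is false if either is dropped.

## 1 Introduction

When the same variables are measured in several domains, some conditional distributions agree across domains and others do not. Anonymous (2027), called the *source paper* below, asks which tuples of causal graphs can be distinguished by these invariances together with conditional independence (CI) statements. Its main theorem answers with one maximal ancestral graph (MAG) for each pair of domains.

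The hard direction turns a difference between two MAGs into a tuple of distributions. This tuple must violate one constraint while respecting all the constraints of a given model, in every domain and pair of domains. The source paper builds a regime-indexed Gaussian model along an active path, chooses its parameters generically, and then extends it to the remaining variables and domains. Can this construction be avoided?

The source paper's opening example shows how. Take the graphs $A\leftrightarrow X\to Y$ and $A\leftrightarrow Y\to X$, with $X$ and $Y$ shifted. To violate $P^{(1)}(a\mid x)=P^{(2)}(a\mid x)$, choose two networks on the first graph that differ only in the mechanism of $X$ and disagree about this conditional. From each, obtain a distribution for the second domain by turning $X$ and $Y$ into fair coins. The result is the same in both cases, so it cannot match both networks. Nothing has to be computed in the second domain, and the same argument works in general.

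The contributions are:

- We prove the equivalence theorem (Theorem 4.1) from classical facts about a single graph, using no lemma of the source paper. One formula replaces the Gaussian construction and its extension, and cutting a walk replaces the path analysis for F-nodes. The whole proof is Appendix A.
- We clarify the hypotheses. The original proof relies on two properties, (W) and (T) below, which it treats as automatic. We assume the same two. We do not prove the statement with either one removed, because it is then false (Proposition 5.1).

## 2 Background and Related Work

**Causal graphs:** As in the source paper, latent variables are projected out, so causal graphs are acyclic directed mixed graphs. A *walk* may repeat nodes and edges and may have length zero. An interior occurrence of a node is a *collider* if both of its edges have arrowheads there. A walk is *open* given $W$ if its colliders lie in $W$ and its ends and non-colliders lie outside $W$. We write $(Y\perp Z\mid W)_{\mathcal G}$ if no open walk joins $Y$ to $Z$. This is the standard walk form of m-separation (Shachter, 1998; Koster, 2002).

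**Bayesian networks:** Replace each bidirected edge of $\mathcal G$ by a hidden common parent. A *network on* $\mathcal G$ is a Bayesian network on the resulting DAG, with binary variables and strictly positive probability tables. Tables may ignore arguments, so a network on a subgraph gives a network on $\mathcal G$.

**Fact 2.1** (Geiger et al., 1990; Meek, 1995, Lemma 11). *For disjoint $Y,Z,W$, we have $(Y\perp Z\mid W)_{\mathcal G}$ if and only if $Y$ and $Z$ are independent given $W$ in every network on $\mathcal G$.*

Positivity is no restriction here, since a dependence survives small changes to the tables.

**Ancestral graphs:** Consider a path

$$\langle X,C_1,\dots,C_m,B,Y\rangle \tag{1}$$

with non-adjacent ends, on which each $C_t$ is a collider and a parent of $Y$. It is an *unshielded triple* if $m=0$ and a *discriminating path for* $B$ if $m\ge1$. Two MAGs *match* if they have:

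1. the same adjacencies;
2. the same unshielded colliders;
3. the same collider status at $B$ on each path that discriminates $B$ in both.

**Fact 2.2** (Spirtes & Richardson, 1997; Richardson & Spirtes, 2002; Ali et al., 2009). *The graph $\mathrm{MAG}(\mathcal G)$ has the same nodes and separations as $\mathcal G$. Two nodes are non-adjacent in it exactly when some set separates them. Two MAGs have the same separations exactly when they match.*

**Related work:** F-nodes are due to Pearl (1993). Augmented graphs characterize interventional equivalence for DAGs (Yang et al., 2018) and for graphs with latent variables (Kocaoglu et al., 2019; Solus, 2019; Jaber et al., 2020). Teh (2026) studies pairs of domains that share a DAG and notes a triangle inclusion like (T) for changed mechanisms.

The closest works are the source paper and Zhou et al. (2025), who introduced twin augmented MAGs for hard interventions. We borrow their idea of comparing two distributions through a common further intervention. Proposition 3.3 is the content of the source paper's Proposition 4.4 and has precursors in Spirtes et al. (2001), Zhang (2008) and Kocaoglu et al. (2019). Our last step is the separating-set argument of Ali et al. (2009, Sections 3.3–3.4), which the source paper also uses. Exhibiting two models that agree in one regime and differ in another is the usual way to prove non-identifiability (Pearl, 2009). Our simplification comes from combining that device with the extension in Proposition 3.4.

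**Notations:** The observed variables are $\mathbf V$, and $[K]=\{1,\dots,K\}$ indexes $K\ge2$ domains. The graph $\mathcal G_{\overline J}$ omits the edges with an arrowhead in $J$, and $\mathcal G_{\underline J}$ omits the directed edges out of $J$. The graph $\mathcal G^{+J}$ has one new node $F$ and an edge $F\to S$ for each $S\in J$. The set $R(W)$ consists of the members of $R$ that are not ancestors of $W$.

## 3 Extending One Domain to All Domains

We first recall the objects of the source paper.

**Definition 3.1.** A *model* $(\mathbf G,\mathcal I)$ consists of causal graphs $\mathcal G^{(1)},\dots,\mathcal G^{(K)}$ on $\mathbf V$ and *shift sets* $I^{(i,j)}=I^{(j,i)}\subseteq\mathbf V$, with $I^{(i,i)}=\emptyset$, such that

$$\mathcal G^{(i)}_{\overline{I^{(i,j)}}}=\mathcal G^{(j)}_{\overline{I^{(i,j)}}}. \tag{2}$$

The source paper obtains the shift sets from structural causal models. It leaves $X$ out of $I^{(i,j)}$ exactly when the two domains share the mechanism of $X$ and $P^{(i)}(x\mid w)=P^{(j)}(x\mid w)$ for some $W\subseteq\mathbf V\setminus\{X\}$. We call a model that arises this way *realized*.

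**Definition 3.2.** For disjoint $Y,Z,W\subseteq\mathbf V$, a model *lists* the following constraints:

1. the CI statement $P^{(i)}(y\mid w,z)=P^{(i)}(y\mid w)$, when $(Y\perp Z\mid W)_{\mathcal G^{(i)}}$;
2. the invariance $P^{(i)}(y\mid w)=P^{(j)}(y\mid w)$, when both $\mathcal G=\mathcal G^{(i)}$ and $\mathcal G=\mathcal G^{(j)}$ satisfy

$$(Y\perp W_I\mid W\setminus W_I)_{\mathcal G_{\underline{W_I}}}\quad\text{and}\quad(Y\perp R\mid W)_{\mathcal G_{\overline{R(W)}}}, \tag{3}$$

where $I=I^{(i,j)}$, $W_I=W\cap I$ and $R=I\setminus W$. The set $\hat{\mathbf P}(\mathbf G,\mathcal I)$ contains the tuples of distributions that satisfy every listed constraint. Two models are *inv-Markov equivalent* if these sets coincide.

Distributions have mass functions or densities, and conditionals are compared where both are defined. We construct only binary distributions. They transfer to larger state spaces, with the same CI statements and invariances, by splitting each state space into two cells and fixing a distribution within each cell.

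An F-node turns (3) into a single separation.

**Proposition 3.3.** *For any causal graph $\mathcal G$, any $I\subseteq\mathbf V$ and disjoint $Y,W\subseteq\mathbf V$, condition (3) is equivalent to $(F\perp Y\mid W)_{\mathcal G^{+I}}$.*

The original proof uses two further properties of the shift sets.

- **(W) Common witness.** If $X\notin I=I^{(i,j)}$, then a single set $W\subseteq\mathbf V\setminus\{X\}$ separates $F$ from $X$ in both $(\mathcal G^{(i)})^{+I}$ and $(\mathcal G^{(j)})^{+I}$.
- **(T) Triangle inclusion.** For all $i,k,l$, we have $I^{(i,l)}\subseteq I^{(i,k)}\cup I^{(k,l)}$.

The source paper asserts (W) just before its Theorem 4.6 and again in its Lemma B.5. It needs (T) in its Lemma B.7, where mechanisms are chosen to agree outside each shift set and to differ inside it. Such a choice forces (T), because equality of mechanisms is transitive.

For a network $Q$ and $J\subseteq\mathbf V$, let $Q_J$ be the network in which each variable of $J$ ignores its parents and is a fair coin. We use the same symbol for a network and its observed distribution.

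**Proposition 3.4.** *Assume (T). For every domain $i$ and every network $Q$ on $\mathcal G^{(i)}$, the tuple*

$$P^{(k)}=Q_{I^{(i,k)}},\qquad k\in[K], \tag{4}$$

*belongs to $\hat{\mathbf P}(\mathbf G,\mathcal I)$ and has $P^{(i)}=Q$.*

The two-network argument of the introduction now shows that the list has no unlisted consequences.

**Proposition 3.5.** *Assume (T). Every CI statement or invariance that holds throughout $\hat{\mathbf P}(\mathbf G,\mathcal I)$ is listed.*

## 4 inv-Markov Equivalence Class

For $i\ne j$ and $I=I^{(i,j)}$, the *augmented pair graph* $\mathrm{Aug}^{(i,j)}$ consists of copies of $(\mathcal G^{(i)})^{+I}$ and $(\mathcal G^{(j)})^{+I}$ that share only the node $F$. Superscripts on variables indicate the copy. The *twin augmented MAG* is $\mathrm{Twin}^{(i,j)}=\mathrm{MAG}(\mathrm{Aug}^{(i,j)})$.

**Theorem 4.1** (Theorem 4.6 of the source paper). *Let $(\mathbf G_1,\mathcal I_1)$ and $(\mathbf G_2,\mathcal I_2)$ be models on the same variables and domains, each satisfying (W) and (T). They are inv-Markov equivalent if and only if their twin augmented MAGs match for every pair of domains. The "if" direction needs neither property.*

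The shift sets of the two models are not assumed equal, and the graphs within a model need not have a common causal order.

**Remark 4.2.** Property (T) is automatic for $K=2$, and whenever the shift sets contain exactly the changed mechanisms. Both properties hold in realized models without latent variables, since the parents of an unchanged variable form a common witness.

The theorem also needs no extra hypothesis in the setting of the source paper's learning algorithm. There, a model is realized by an inv-Markov and inv-faithful tuple, that is, one satisfying exactly the listed constraints. The invariances that witness stability are then listed, which gives (W). The conclusion of Proposition 3.5 is immediate, and (T) is used only to obtain that conclusion.

## 5 Necessity of the Two Properties

Outside these cases, neither property follows from the source paper's definition of shift sets.

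**Proposition 5.1.** *In each of the following settings, there are two inv-Markov equivalent realized models whose twin augmented MAGs fail to match for some pair of domains:*

1. *$K=2$, so that both models satisfy (T);*
2. *$K=3$, with both models satisfying (W).*

The examples use binary variables and generic positive tables, so they do not depend on cancellations.

## 6 Conclusion

The equivalence theorem follows from single-graph facts once each network for one domain extends to all domains, and fair coins provide this extension. Characterizing equivalence for all realized models, including those in Proposition 5.1, requires a different graphical criterion, which we leave open.

## A Proofs

### A.1 Proof for Proposition 3.3

Suppose a walk from $F$ to $Y$ in $\mathcal G^{+I}$ is open given $W$. Cut it at its last visit to $I$, at a node $U$, and let $p$ be the final part. Then $p$ lies in $\mathcal G$ and meets $I$ only at its start.

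- If $U\in W_I$, then $U$ was a collider, so $p$ begins with an arrowhead at $U$. Hence $p$ lies in $\mathcal G_{\underline{W_I}}$ and violates the first separation in (3).
- If $U\in R$, then $p$ violates the second separation, provided it survives in $\mathcal G_{\overline{R(W)}}$. This is clear unless $p$ begins with an arrowhead at $U$. In that case the preceding edge points out of the non-collider $U$. Follow the walk backwards as long as its edges point backwards. No edge points into $F$, so we stop at a collider, which lies in $W$. Thus $U\notin R(W)$, and $p$ survives.

Conversely, suppose a walk violates the first separation. Start it at its last visit to $W_I$, at a node $U$. It then begins with an arrowhead at $U$, so prefixing $F\to U$ gives a walk that is open given $W$.

Finally, suppose a walk $p$ from $U\in R$ violates the second separation. Prefixing $F\to U$ gives an open walk unless $p$ begins with an arrowhead at $U$. In that case $U\notin R(W)$. Go from $F$ to $U$, down a shortest directed path to $W$, back up to $U$, and then along $p$. This walk is open. ∎

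### A.2 Proof for Proposition 3.4

For any network $N$ on a graph $\mathcal G$ and any $J\subseteq I$,

$$(F\perp Y\mid W)_{\mathcal G^{+I}}\quad\Longrightarrow\quad N(y\mid w)=N_J(y\mid w). \tag{5}$$

Indeed, let a fair coin $F$ choose between $N$ and $N_J$. This is a network on $\mathcal G^{+I}$, so Fact 2.1 applies.

Write $J_k=I^{(i,k)}$. After summing out hidden variables that affect at most one child, $Q_{J_k}$ is a network on $\mathcal G^{(i)}_{\overline{J_k}}$. By (2), this graph is a subgraph of $\mathcal G^{(k)}$. So $Q_{J_k}$ is a network on $\mathcal G^{(k)}$ and satisfies the CI statements listed for domain $k$.

Now take an invariance listed for $(k,l)$. By (T), $J_l\setminus J_k$ and $J_k\setminus J_l$ lie in $I^{(k,l)}$. Applying Proposition 3.3 and (5) in domains $k$ and $l$ gives

$$Q_{J_k}(y\mid w)=Q_{J_k\cup J_l}(y\mid w)=Q_{J_l}(y\mid w).$$

Finally, $J_i=\emptyset$, so $P^{(i)}=Q$. ∎

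### A.3 Proof for Proposition 3.5

If a CI statement for domain $i$ is not listed, Fact 2.1 gives a network $Q$ on $\mathcal G^{(i)}$ that violates it. Its extension (4) lies in $\hat{\mathbf P}$ and violates it too.

Suppose $P^{(i)}(y\mid w)=P^{(j)}(y\mid w)$ is not listed, and put $I=I^{(i,j)}$. By Proposition 3.3, after exchanging $i$ and $j$ if necessary, $W$ does not separate $F$ from $Y$ in $(\mathcal G^{(i)})^{+I}$. Fact 2.1 gives a network on this graph in which $F$ and $Y$ are dependent given $W$.

Fixing $F=0$ and $F=1$ yields networks $Q,Q'$ on $\mathcal G^{(i)}$ with $Q(y\mid w)\ne Q'(y\mid w)$ for some $y,w$. Their tables differ only on $I$, so $Q_I=Q'_I$. Their extensions (4) therefore have the same $P^{(j)}$ but different values of $P^{(i)}(y\mid w)$. Both lie in $\hat{\mathbf P}$, and at least one violates the invariance. ∎

### A.4 Proof for Theorem 4.1

Fix a pair $(i,j)$, put $I=I^{(i,j)}$, and let $k\in\{i,j\}$. A walk in $\mathrm{Aug}^{(i,j)}$ can change copies only at $F$, which is never a collider. Also, a walk that starts at $F$ can be cut at its last visit to $F$. With Fact 2.2, this gives

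$$(Y\perp Z\mid W)_{\mathcal G^{(k)}}\iff(Y^{(k)}\perp Z^{(k)}\mid W^{(k)},F)_{\mathrm{Twin}^{(i,j)}}, \tag{6}$$

$$(F\perp Y\mid W)_{(\mathcal G^{(k)})^{+I}}\iff(F\perp Y^{(k)}\mid W^{(k)})_{\mathrm{Twin}^{(i,j)}}. \tag{7}$$

**(If.)** Matching MAGs have the same separations. By (6), (7) and Proposition 3.3, the models list the same constraints, so they are equivalent.

**(Only if.)** By Proposition 3.5, equivalent models list the same constraints. Let $\mathcal M_1,\mathcal M_2$ be their twin augmented MAGs for $(i,j)$. We claim that any two nodes that are non-adjacent in $\mathcal M_1$ have a separating set that works in both MAGs.

- Nodes in different copies are separated by $\{F\}$.
- If the nodes are $X^{(k)}$ and $Y^{(k)}$, some set separates them in the first augmented pair graph. Its part $W$ in copy $k$ separates them in the subgraph $\mathcal G_1^{(k)}$. Both models list this CI statement, so (6) applies to both.
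- If the nodes are $F$ and $X^{(k)}$, then $X\notin I_1^{(i,j)}$. By (W) and Proposition 3.3, the first model lists an invariance $P^{(i)}(x\mid w)=P^{(j)}(x\mid w)$. So does the second, and (7) applies to both.

The claim and its symmetric version give the same adjacencies.

Now let a path have the form (1) in both MAGs, with $m\ge0$, and let $S$ separate its ends in both. Every $C_t$ lies in $S$, since the first one outside $S$ would make $\langle X,C_1,\dots,C_t,Y\rangle$ open. The path must therefore be blocked at $B$. Hence, in each MAG, $B$ is a collider on it exactly when $B\notin S$. This proves the other two matching conditions. ∎

## B Counterexamples

This appendix proves Proposition 5.1. It is not needed for Theorem 4.1.

### B.1 A Common Construction

Start from $A\to C\leftrightarrow D\leftarrow B$. Domain 1 adds $D\to A$, and domain 2 adds $C\to B$. Domain 3, when present, adds neither. The examples will add further nodes and edges, identically in all domains.

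Give $A$ a separate mechanism in domain 1 and $B$ a separate mechanism in domain 2. Unless stated otherwise, everything else is shared. The sets of changed mechanisms are

$$\Delta^{(1,2)}=\{A,B\},\qquad\Delta^{(1,3)}=\{A\},\qquad\Delta^{(2,3)}=\{B\}.$$

Choose one generic positive binary table for each mechanism. We claim that the realized shift sets satisfy

$$S\notin I^{(i,j)}\iff\text{some }W\text{ separates }F\text{ from }S\text{ in }(\mathcal G^{(k)})^{+\Delta^{(i,j)}}\text{ for both }k=i,j. \tag{8}$$

Note that $(\mathbf G,\Delta)$ is a model satisfying (T). An invariance that it lists holds by (5), since putting coins on $\Delta^{(i,j)}$ makes the two domains identical. An invariance that it does not list is violated by a tuple of the form (4), as shown in Appendix A.3, and that tuple shares tables in the prescribed way. Such an invariance imposes a nontrivial polynomial equation on the tables, so it fails generically. This proves (8).

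It follows that $C,D\in I^{(1,2)}$. A common separator for $F$ and $C$ must contain:

- $A$, because of $F\to A\to C$;
- then $D$, because of $F\to A\leftarrow D\leftrightarrow C$ in domain 1;
- then $B$, because of $F\to B\to D\leftrightarrow C$.

But then $F\to B\leftarrow C$ is open in domain 2. The argument for $D$ is symmetric.

### B.2 Proof for Proposition 5.1, Part 1

Use domains 1 and 2, and add a node $X$ with $B\to X\leftrightarrow C$. When $F$ points only to $A$ and $B$, the set $\{A,B,C,D\}$ separates $F$ from $X$ in both domains. By (8), the first model has $I_1=\{A,B,C,D\}$. The second model uses the same graphs but also changes the mechanism of $X$, so $I_2=\mathbf V$.

In $(\mathcal G^{(2)})^{+I_1}$, every $W\subseteq I_1$ leaves one of these walks open:

$$F\to B\to X,\qquad F\to C\leftrightarrow X,\qquad F\to B\leftarrow C\leftrightarrow X.$$

Thus neither model lists a nontrivial invariance. They list the same CI statements, so they are equivalent.

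However, $\{B\}$ separates $F$ from $X$ in $(\mathcal G^{(1)})^{+I_1}$, where $C$ has no children. So $F$ and $X^{(1)}$ are non-adjacent in the first twin augmented MAG and adjacent in the second. ∎

### B.3 Proof for Proposition 5.1, Part 2

Use all three domains. Add nodes $E$ and $X$, the edge $C\leftrightarrow E$, and edges from each of $A,B,C,D$ into $X$. The first model also has $E\to X$, while the second has $E\leftrightarrow X$.

**Both models satisfy (W).** In both, the shift sets are

$$I^{(1,3)}=\{A\},\qquad I^{(2,3)}=\{B\},\qquad I^{(1,2)}=\{A,B,C,D\}.$$

Appendix B.1 shows that these variables are shifted. The remaining variables have the following common witnesses, with $F$ pointing to the displayed sets. This verifies both (W) and the condition in (8).

- For $(1,3)$, use $\emptyset$ for $D$ and $\{A,D\}$ for the others.
- For $(2,3)$, use $\emptyset$ for $C$ and $\{B,C\}$ for the others.
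- For $(1,2)$, use $\emptyset$ for $E$ and the parents of $X$ for $X$.

**The MAGs for $(1,2)$ do not match.** The set $\{A,B,C,D\}$ separates $F$ from $X$ in the second model. In the first, it leaves $F\to C\leftrightarrow E\to X$ open. Now apply (7) and Fact 2.2.

**The models are equivalent.** Since $X$ has no children, an open walk avoids $X$ unless $X$ is an end or is conditioned on. So the two lists agree on constraints that do not mention $X$. Every other variable has an edge with an arrowhead at $X$, so neither model lists a nontrivial CI statement that mentions $X$.

Consider an invariance of $P(y\mid w)$ with $Y\ne\emptyset$ and $X\in Y\cup W$. A walk that arrives at $X$ can end there if $X\in Y$, and can pass through it as a collider to $Y$ if $X\in W$. Use the walks $F\to S\to X$ for shifted $S$, together with $F\to A\leftarrow D\to X$ in domain 1 and $F\to B\leftarrow C\to X$ in domain 2. They give the necessity of the following conditions. In either model, the invariance is listed:

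- for $(1,3)$ exactly when $A,D\in W$;
- for $(2,3)$ exactly when $B,C\in W$;
- for $(1,2)$ only when $A,B,C,D\in W$.

The first two conditions are sufficient because the shifted node has no bidirected edges, and it and its parents are conditioned on.

The lists therefore differ only in $(1,2)$-invariances with $A,B,C,D\in W$. Each of these follows from two constraints common to both lists:

$$P^{(1)}(y\mid w)=P^{(3)}(y\mid w)=P^{(2)}(y\mid w).$$

It remains to check that the middle term is defined whenever the outer terms are. Both lists contain the independence of $A$ and $D$ in domain 3, the $(2,3)$-invariance of $P(a)$, and the $(1,3)$-invariances of $P(d)$ and $P(\,\cdot\mid a,d)$. If $P^{(1)}(w)$ and $P^{(2)}(w)$ are positive, these give

$$P^{(3)}(w)=P^{(2)}(a)\,P^{(1)}(d)\,P^{(1)}(w\mid a,d)>0.$$

Hence the two models have the same set $\hat{\mathbf P}$. ∎
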